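# THE RANK OF THE TRAINED NTK MEASURES TASK COMPLEXITY AND TEST ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank of the empirical neural tangent kernel (NTK) of a ReLU network, also called its batch functional dimension, has been observed to grow with the complexity of the training task and to shrink under weight decay. We determine its exact asymptotics for overparameterized networks with one hidden layer, trained to global optimality with weight decay on $m$ noisy samples from the sphere $S^d$. After removal of linearly redundant neurons, the rank is asymptotic to $(m/\sigma^2)^{d/(2d+3)}$ times the integral of a universal function of the target's neuron density $\rho$ and the weight decay. This function is nondecreasing in $|\rho|$ and nonincreasing in the weight decay. For strong weight decay it singles out $\int|\rho|^{2d/(2d+3)}$ as the complexity of the task. Moreover, the rank determines the excess test error, which is asymptotic to
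$$\frac{3}{(d+1)(d+3)}\cdot\frac{\sigma^2\,\mathrm{rank}}{m}.$$
The constant depends on neither the target nor the weight decay. The proofs combine a hidden scale invariance of the training problem with Stein's formula, applied separately to the high-frequency part of the noise.

## 1 INTRODUCTION

The NTK (Jacot et al., 2018) is best understood at initialization, where it knows nothing about the labels. After feature learning it depends on the task, and much less can be proved about it. The paper *Empirical NTK tracks task complexity*, cited below as [ENTK], studies its rank on the training set. In experiments on noisy low-dimensional regression, the trained rank lies far below the number of parameters, is larger for more complicated targets, and falls when weight decay is increased. That paper proves upper bounds in terms of activation patterns. It leaves task complexity undefined and its relation to the rank empirical. We address three questions:

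(1) Which functional of the target does the rank track?

(2) How does the rank depend on sample size, noise and weight decay?

(3) What does the rank say about generalization?

Our analysis starts from two known facts:

(1) Training a sufficiently wide shallow ReLU network with weight decay is a convex problem over measures (Bach, 2017).

(2) The correlation between an estimator and Gaussian noise equals, in expectation, the divergence of the estimator (Stein, 1981).

In the setting of Assumption 3.1 we prove:

- *The rank tracks task complexity.* Suitably normalized, it converges to the integral of a nondecreasing function of the target's absolute neuron density. In one dimension this density is the curvature $|f''+f|$. See Theorem 1.

- *Weight decay suppresses the rank.* The limit is nonincreasing in the weight decay, and levels off at a value proportional to an explicit complexity functional. See Theorem 1.

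- *The rank determines the test error.* The two are asymptotically proportional, with an explicit constant. The excess test error can therefore be estimated to relative error $o(1)$ from the training set alone. See Theorem 2.

Two mechanisms are responsible:

- *The training problem is locally scale invariant.* In the space of neurons, the problem splits asymptotically into copies of one local problem. A scaling symmetry of that problem ties the error to the degrees of freedom (Proposition 4.3).

- *A neuron carries one degree of freedom but $d+1$ tangent directions.* Rotating a neuron changes the output by a discontinuous function, whereas the fit hardly responds to high-frequency noise. The same argument shows that nearly all distinct neurons are separated (Proposition 4.4).

The experiments in [ENTK] use deep networks trained by Adam. Our theorems concern global minimizers with one hidden layer.

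## 2 RELATED WORK

**Functional dimension and the trained NTK:** Batch functional dimension was defined in Grigsby et al. (2022). Its behavior under training is examined in Bona-Pellissier et al. (2024) and [ENTK], and the latter is the source of our questions. Kharel et al. (2026) bound generalization error using the geometry of trained features. We know of no earlier asymptotic formula for the trained rank as a function of the task, or asymptotic equality between that rank and the test error.

**Weight decay in shallow networks:** Some minimizer has at most $m$ neurons (see Bach, 2017), and every minimizer has finitely many (de Dios & Bruna, 2020). Liang et al. (2026) bound the number of kinks left by noisy SGD in terms of the number of linear dichotomies of the inputs. These bounds do not depend on the labels. The error rate $m^{-(d+3)/(2d+3)}$ is established by Mammen & van de Geer (1997) on an interval, and up to logarithms by Parhi & Nowak (2023) on a ball. We obtain the leading constant on the sphere, for each target.

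**Degrees of freedom:** Stein's formula counts active variables in shape-restricted regression and the lasso (Meyer & Woodroofe, 2000; Tibshirani & Taylor, 2012). For smooth continuous dictionaries the motion of the atoms also contributes (Poon & Peyré, 2022). The closest precedent for our results is Groeneboom (2011). Using Airy functions, he computes the density of vertices of the concave majorant of Brownian motion minus a parabola. He also finds that it is an exact multiple of both a mean squared error and an expected maximum. Theorem 2 is a relation of this kind in every dimension, for a model with no known explicit solution. Studying least squares through its optimal value is in the spirit of Chatterjee (2014). Our localization follows the classical bracketing proof of Weyl's law.

## 3 BACKGROUND AND NOTATION

### 3.1 SHALLOW RELU NETWORKS WITH WEIGHT DECAY

Fix $d\ge1$ and give $S^d\subset\mathbb R^{d+1}$ its uniform probability measure. We use the bias-free architecture $(d+1,n_1|1)$, with network function and loss
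$$F_\theta(x)=\sum_{j=1}^{n_1}a_j\,(w_j\cdot x)_+,\qquad \mathcal L(\theta)=\frac1{2m}\sum_{i=1}^m\big(F_\theta(x_i)-y_i\big)^2+\frac\lambda2|\theta|^2 .$$
*Minimizer* always means global minimizer. We write $\|\cdot\|$ for the norm of $L^2(S^d)$ and $\|g\|_m^2=\frac1m\sum_i g(x_i)^2$. For a signed measure $\mu$ on $S^d$, let $F_\mu(x)=\int(w\cdot x)_+\,d\mu(w)$ and let $\|\mu\|_1$ be its total variation.

**Assumption 3.1.** *The dimension $d$, the numbers $\sigma,\Lambda>0$ and a continuous even function $\rho$ on $S^d$ are fixed, and $m\to\infty$.*

*(i) The $x_i$ are independent and uniform on $S^d$.*

*(ii) $y_i=f(x_i)+\sigma\varepsilon_i$, where $f=F_\rho$ and the $\varepsilon_i$ are independent standard Gaussians, independent of the inputs.*

*(iii) The width satisfies $n_1\ge m$, and $\lambda=\Lambda\,(\sigma^2/m)^{(d+3)/(2d+3)}$.*

We use the abbreviations
$$K=(m/\sigma^2)^{d/(2d+3)},\qquad h=K^{-1/d},\qquad t=\sqrt m/\sigma,\qquad s=(d+3)/2 .$$
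They satisfy $th^{3/2}=t^2h^{2s}=K$ and $m=\sigma^2K^2h^{-3}$. Implicit constants may depend on all fixed quantities. *With high probability* means with probability tending to one.

Rescaling neurons and applying Carathéodory's theorem shows that minimizing $\mathcal L$ is equivalent to minimizing $\frac1{2m}\sum_i(F_\mu(x_i)-y_i)^2+\lambda\|\mu\|_1$ over measures. All minimizers share the same value of $\|\mu\|_1$ and the same vector
$$U=\sigma^{-1}\big(F_\theta(x_i)-f(x_i)\big)_{i\le m}.$$

### 3.2 THE NEURON DENSITY OF A TASK

For even $u$, put $\mathcal Au(x)=F_u(x)=\frac12\int|w\cdot x|\,u(w)\,dw$. This is the cosine transform. It is self-adjoint and multiplies spherical harmonics of even degree $\ell$ by
$$\pm c_d\,\Gamma\!\big(\tfrac{\ell-1}2\big)\big/\Gamma\!\big(\tfrac{\ell+d+2}2\big) \tag{1}$$
(see Bach, 2017, Appendix D). Hence $\mathcal A$ is an isomorphism from even $L^2$ onto the even Sobolev space $H^s$.

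In particular, every smooth even target $f$ satisfies Assumption 3.1 for a unique $\rho=\mathcal A^{-1}f$, which we call its *neuron density*. For $d=1$, in the angular variable, $\rho$ is $\pi(f''+f)$ rotated by a right angle.

### 3.3 BATCH FUNCTIONAL DIMENSION AT A MINIMIZER

Let $T(\theta)\subset\mathbb R^m$ be the column space of the Jacobian of $\theta\mapsto(F_\theta(x_i))_i$. The rank of the empirical NTK is $\operatorname{rk}(\theta)=\dim T(\theta)$.

At a minimizer, data points may lie on the hyperplane of a neuron. We therefore fix any value $\operatorname{sgn}(0)\in[-1,1]$ and set $\mathrm{ReLU}'=(1+\operatorname{sgn})/2$. This includes the usual convention $\mathrm{ReLU}'(0)=0$.

Every minimizer has $|a_j|=|w_j|$. Let $n(\theta)$ be the number of distinct directions $w_j/|w_j|$ of its nonzero neurons. Let $V(\theta)$ be the span of the vectors $((w\cdot x_i)_+)_i$ over these directions $w$. The space $T(\theta)$ is spanned by the vectors $(\mathrm{ReLU}'(w\cdot x_i)\,v\cdot x_i)_i$ with $v\in\mathbb R^{d+1}$, so
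$$\operatorname{rk}(\theta)\le(d+1)\,n(\theta).\tag{2}$$

**Definition 3.2.** *A minimizer is* reduced *if $\dim V(\theta)=n(\theta)$.*

Every minimizer can be pruned to a reduced one without changing its training outputs. Indeed, move the output weights along a linear dependence until one of them vanishes. The total variation is affine along this path, hence constant by optimality. Pruning cannot increase the rank.

## 4 TASK COMPLEXITY AND FUNCTIONAL DIMENSION

Throughout, Assumption 3.1 is in force, and limits in probability are uniform over the minimizers in question.

### 4.1 THE RANK TRACKS TASK COMPLEXITY

**Theorem 1.** *There is a continuous function $R_d:[0,\infty)\times(0,\infty)\to(0,\infty)$, depending only on $d$, such that reduced minimizers satisfy*
$$\frac{\operatorname{rk}(\theta)}{(m/\sigma^2)^{d/(2d+3)}}\longrightarrow\int_{S^d}R_d\big(|\rho(w)|,\Lambda\big)\,dw,\qquad \frac{\operatorname{rk}(\theta)}{n(\theta)}\longrightarrow d+1$$
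*in probability. The function $R_d(r,\Lambda)$ is nondecreasing in $r$ and nonincreasing in $\Lambda$. There are constants $\kappa_d,\kappa_d'>0$ with*
$$\lim_{\Lambda\to\infty}R_d(r,\Lambda)=\kappa_d\,r^{2d/(2d+3)},\qquad R_d(0,\Lambda)=\kappa_d'\,\Lambda^{-2d/3}.$$

Thus the limit decreases, as the weight decay grows, to $\kappa_d\int|\rho|^{2d/(2d+3)}$. On the circle this is a constant multiple of $\int|f''+f|^{2/5}$. For a sinusoid of even frequency $\ell\ge2$ and fixed amplitude it is proportional to $(\ell^2-1)^{2/5}$.

### 4.2 THE RANK DETERMINES THE TEST ERROR

**Theorem 2.** *Reduced minimizers satisfy*
$$\|F_\theta-f\|^2=\big(1+o_{\mathbb P}(1)\big)\,\frac{3}{(d+1)(d+3)}\cdot\frac{\sigma^2\operatorname{rk}(\theta)}m .$$
*The same holds with $\sigma^2$ replaced by the mean squared training error.*

*Remark* 4.1. Minimizers that are not reduced have the same asymptotic test error, by Proposition 4.3. For their rank we prove only the lower bound that follows from Theorem 1 by pruning.

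*Remark* 4.2. For $d=1$, the number of linear regions sampled by the data is $(1+o_{\mathbb P}(1))\operatorname{rk}(\theta)$, in line with the correlation reported in [ENTK]. The neurons cut the circle into at most $2n(\theta)$ arcs. Appendix C shows that $2n(\theta)-o_{\mathbb P}(K)$ of these have length $\gtrsim\delta_0\gg(\log m)/m$, and with high probability all such arcs contain data.

### 4.3 DEGREES OF FREEDOM CONNECT THE RANK TO THE ERROR

Given the inputs, the fitted values are a proximal map of $y$. Hence $U$ is a $1$-Lipschitz gradient of a convex function of $\varepsilon$. Its Jacobian $P=\partial U/\partial\varepsilon$ exists almost everywhere, is symmetric, and satisfies $0\preceq P\preceq I$. We call $\operatorname{tr}P$ the *degrees of freedom*.

Appendix A constructs a function $\varphi(r,\Lambda)$, the value per unit volume of a local variational problem. Put
$$\mathcal I=\int_{S^d}(\varphi-r\,\partial_r\varphi)\big(|\rho(w)|,\Lambda\big)\,dw>0 .$$

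**Proposition 4.3.** *In probability, over all minimizers,*
$$\frac{|U|^2}K\to2\mathcal I,\qquad \frac{m\|F_\theta-f\|^2}{\sigma^2K}\to2\mathcal I,\qquad\frac{\operatorname{tr}P}K\to\frac{2(d+3)}3\,\mathcal I .$$

**Proposition 4.4.** *There is $c=c(d)>0$ such that, with high probability, every reduced minimizer satisfies*
$$n(\theta)=\operatorname{tr}P+O(K^{1-c}),\qquad\operatorname{rk}(\theta)=(d+1)\,n(\theta)+O(K^{1-c}).$$

These are proved in Appendices B and C.

*Proof of Theorems 1 and 2.* Set $R_d=\frac{2(d+1)(d+3)}3(\varphi-r\partial_r\varphi)$. Its properties are given by Corollary A.2. The two propositions yield both limits in Theorem 1 and the ratio in Theorem 2. The training error is $\sigma^2|U-\varepsilon|^2/m$, which tends to $\sigma^2$ because $|U|^2=O_{\mathbb P}(K)=o_{\mathbb P}(m)$. $\square$

## 5 CONCLUSIONS

For shallow ReLU networks trained to optimality with weight decay, the dependence of the NTK rank on the task and on regularization obeys an exact limit law. The rank is also a consistent estimator of the excess test error, after an explicit normalization. The function $R_d$ is characterized variationally, and we do not have it in closed form. Whether the proportionality in Theorem 2 survives in deep networks, or at the stationary points found by gradient methods, remains open.

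## REFERENCES

[ENTK] Anonymous. Empirical NTK tracks task complexity. Manuscript.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021.

J. Bona-Pellissier, F. Malgouyres, F. Bachoc. Geometry-induced implicit regularization in deep ReLU neural networks. arXiv:2402.08269, 2024.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2014.

J. de Dios, J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.

D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

J. E. Grigsby, K. Lindsey, R. Meyerhoff, C. Wu. Functional dimension of feedforward ReLU neural networks. arXiv:2209.04036, 2022.

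P. Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* 16, 2011.

A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

A. Kharel, I. Kuzborskij, P. Rebeschini, Y. Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799, 2026.

S. Liang, T. Jacobs, G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.

E. Mammen, S. van de Geer. Locally adaptive regression splines. *Ann. Statist.* 25, 1997.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.

R. Parhi, R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inf. Theory* 69, 2023.

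C. Poon, G. Peyré. Degrees of freedom for off-the-grid sparse estimation. *Bernoulli* 28, 2022.

J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

R. Strichartz. A functional calculus for elliptic pseudo-differential operators. *Amer. J. Math.* 94, 1972.

R. J. Tibshirani, J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.* 40, 2012.

## A THE LOCAL PROBLEM AND ITS SCALING SYMMETRY

Let $D=b_d(-\Delta)^{s/2}$ on $\mathbb R^d$, where $b_d>0$ is fixed in Appendix B.1. For $v\in C_c^\infty$, the function $Dv$ is smooth, decays like $|x|^{-d-s}$ or faster, and has integral zero. Let $W$ be white noise on $\mathbb R^d$. For an open cube $Q$, $r\ge0$ and $\Lambda>0$, define
$$\psi(Q;r,\Lambda)=\mathbb E\sup_{v\in C_c^\infty(Q)}\Big\{W(v)-\tfrac12\|v\|_2^2-\Lambda\big(\|r1_Q+Dv\|_{L^1(\mathbb R^d)}-r|Q|\big)\Big\}.$$
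The expression in round brackets is nonnegative, since $\int Dv=0$.

**Lemma A.1.** *The limit $\varphi(r,\Lambda)=\lim_{|Q|\to\infty}\psi(Q;r,\Lambda)/|Q|$ exists in $(0,\infty)$. Moreover:*

*(a) $\varphi(a^{d+3/2}r,a^{-3/2}\Lambda)=a^d\varphi(r,\Lambda)$ for all $a>0$.*

*(b) $\varphi$ is concave and $2\Lambda$-Lipschitz in $r$, and convex and nonincreasing in $\Lambda$.*

*(c) $\varphi$ is continuously differentiable for $r>0$.*

*(d) $\inf_\Lambda\varphi(1,\Lambda)>0$.*

*Proof.* Adding functions with disjoint supports, and using the triangle inequality in $L^1$, gives $\psi(Q)\ge\sum_j\psi(Q_j)$ for disjoint subcubes $Q_j\subset Q$. Since $\psi$ is translation invariant, the limit exists and equals $\sup_Q\psi(Q)/|Q|$. It is positive, as one sees by optimizing over multiples of a single function.

For finiteness, take an orthonormal basis of compactly supported wavelets, with scaling functions at level $0$. With enough smoothness and vanishing moments, $D^{-1}$ maps each mother wavelet to a function that is $O((1+|x|)^{-d-1})$. As $s-d/2=3/2$, the coefficients of $v$ at level $j\ge0$ then satisfy $\sum_k|v_{jk}|\lesssim2^{-3j/2}\|Dv\|_1$. Consequently
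$$\|Dv\|_1\ge c\sum_{j\ge0}2^j\sum_k|v_{jk}|.$$
If $|Q|\ge1$, only $O(2^{jd}|Q|)$ basis functions of level $j$ meet $Q$. Maximizing coefficient by coefficient gives
$$\psi(Q)\le2\Lambda r|Q|+C|Q|\Big(1+\sum_{j\ge0}2^{jd}\,\mathbb E\big(|\varepsilon_1|-c\Lambda2^j\big)_+^2\Big)=O(|Q|).$$

Part (a) follows from the substitution $v(x)\mapsto a^{d/2}v(ax)$.

For (b), the objective is jointly concave in $(v,r)$ and $2\Lambda|Q|$-Lipschitz in $r$. It is affine and nonincreasing in $\Lambda$.

For (c), part (a) gives $\varphi(r,\Lambda)=\Lambda^{-2d/3}\varphi(\Lambda^{(2d+3)/3}r,1)$. A corner of the concave function $\varphi(\cdot,1)$ would make the derivative of $\varphi(1,\cdot)$ jump downward, contradicting convexity. A differentiable concave function is $C^1$.

For (d), let $Q=(0,\ell)^d$ with $\ell$ an integer. Place a translate $b_k$ of a fixed $L^2$-normalized bump in each unit subcube, and take $v=c\sum_k\operatorname{sgn}(W(b_k))\,b_k$. For small fixed $c$ we have $|Dv|\le1$, so the round bracket is at most $2\int_{Q^c}|Dv|=o(\ell^d)$. Hence $\varphi(1,\Lambda)\ge c\sqrt{2/\pi}-c^2/2>0$ for every $\Lambda$. $\square$

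**Corollary A.2.** *The function $\varphi-r\partial_r\varphi$, defined as $\varphi$ at $r=0$, is continuous, positive, nondecreasing in $r$ and nonincreasing in $\Lambda$. At $r=0$ it equals $\varphi(0,1)\Lambda^{-2d/3}$. As $\Lambda\to\infty$ it tends to a positive constant times $r^{2d/(2d+3)}$.*

*Proof.* Continuity and the value at $r=0$ follow from (a)–(c). The function is the intercept of a tangent line to the concave function $\varphi(\cdot,\Lambda)$. It is therefore nondecreasing in $r$, and hence positive. Differentiating (a) at $a=1$ gives
$$\varphi-r\partial_r\varphi=\frac3{2d+3}\,(\varphi-\Lambda\partial_\Lambda\varphi).$$
The right side is a multiple of the intercept of a tangent line to a convex function, so it is nonincreasing in $\Lambda$. Finally, (b) gives $\Lambda\partial_\Lambda\varphi\to0$, and (a) gives $\varphi(r,\Lambda)\to r^{2d/(2d+3)}\inf_\Lambda\varphi(1,\Lambda)$. $\square$

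## B THE OPTIMAL VALUE OF THE TRAINING PROBLEM

For a probability measure $\pi$ on $S^d$, let $G_\pi$ be the isonormal Gaussian process on $L^2(\pi)$. For fixed $\tau,\beta>0$, put
$$\Phi_\pi(\tau,\beta)=\sup_\mu\Big\{\tau t\,G_\pi(F_\mu-f)-\tfrac\beta2t^2\|F_\mu-f\|_{L^2(\pi)}^2-\Lambda K\big(\|\mu\|_1-\|\rho\|_1\big)\Big\}.$$
Taking $\mu=\rho$ shows $\Phi_\pi\ge0$.

Write $\Phi$ when $\pi$ is uniform. Write $\Phi_m$ when $\pi$ is the empirical measure and $G_\pi(g)=m^{-1/2}\sum_i\varepsilon_ig(x_i)$. The maximizers for $\Phi_m(1,1)$ are exactly the solutions of the training problem. Define
$$\varphi_{\tau,\beta}(r)=\frac{\tau^2}\beta\,\varphi\Big(\frac{\beta r}\tau,\frac\Lambda\tau\Big),\qquad\mathcal V(\tau,\beta)=\int\varphi_{\tau,\beta}(|\rho(w)|)\,dw .$$
Substituting $v\mapsto(\tau/\beta)v$ shows that $\varphi_{\tau,\beta}$ is the value of the local problem with $W$ multiplied by $\tau$ and the quadratic term by $\beta$.

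### B.1 LOCALIZATION

**Lemma B.1.** $\mathbb E\,\Phi(\tau,\beta)/K\to\mathcal V(\tau,\beta)$.

*Proof.* **Change of variables.** The odd part of $\mu$ contributes only a linear function to $F_\mu$, orthogonal to the even part. Removing it does not increase $\|\mu\|_1$. At a cost of $O(1)$ we may therefore restrict to even $\mu$. These live on $M=S^d/\pm$, whose round metric we scale to have volume one.

Let $\mathcal D=|\mathcal A|^{-1}$. By (1) and Stirling's expansion, $\mathcal D$ is a classical symbol of order $s$ applied to a first-order elliptic operator. It is thus an elliptic pseudodifferential operator of order $s$ (Strichartz, 1972). Its principal symbol is $b_d|\xi|^s$, which defines $b_d$.

Put $u=t|\mathcal A|(\mu-\rho)$. Since $\mathcal A$ and $|\mathcal A|$ differ by a unitary, the problem becomes
$$\sup_u\Big\{\tau W_M(u)-\tfrac\beta2\|u\|^2-\Lambda h^{3/2}B_M(u)\Big\},\qquad B_Q(u):=\|t\rho1_Q+\mathcal Du\|_1-\|t\rho1_Q\|_1, \tag{3}$$
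where $W_M$ is white noise on $M$. By mollification, it suffices to take $u$ smooth.

If $R$ is a pseudodifferential operator of order at most $s-1$, then for every $\eta>0$,
$$\|Ru\|_1\le\eta\|\mathcal Du\|_1+C_{\eta,R}\|u\|. \tag{4}$$
Indeed, $R\mathcal D^{-1}$ has order at most $-1$, so its kernel is smooth off the diagonal and $O(\mathrm{dist}^{1/2-d})$ near it. Split the kernel into a part with $L^1$ operator norm at most $\eta$ and a smooth part.

**One cube.** Stereographic coordinates at a point of $M$ put the metric in the form $\omega(x)^2|dx|^2$ with $\omega(0)=1$. Fix a small $\eta>0$. Call a coordinate cube $Q$ centered at $0$ *small* if $|\omega-1|\le\eta$ on $2Q$ and $\rho$ stays within $\eta$ of its central value $r$ on $Q$.

Let $\vartheta$ be a cutoff supported in $2Q$ and equal to one near $\overline Q$, and let $v\in C_c^\infty(Q)$. Because the chart is conformal, $\mathcal D-\omega^{-s}\vartheta D$ acts on such $v$ as an operator of order $s-1$. Also $\|(1-\vartheta)Dv\|_1\le C_Q\|v\|$. Put
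$$B_Q^\flat(v)=\|tr1_Q+Dv\|_{L^1(\mathbb R^d)}-t|r||Q|\ge0 .$$
Then (4) gives $|B_Q(v)-B_Q^\flat(v)|\le C\eta\,(t|Q|+\|\mathcal Dv\|_1)+C_{\eta,Q}\|v\|$. Since $\|\mathcal Dv\|_1\le B_Q(v)+Ct|Q|$, we obtain
$$B_Q(v)=(1+O(\eta))\,B_Q^\flat(v)+O(\eta t|Q|)+O_{\eta,Q}(\|v\|).$$

After multiplication by $\Lambda h^{3/2}$, the last two terms are at most $C\eta K|Q|+\eta\|v\|^2+O_{\eta,Q}(1)$. The curved and flat $L^2$ norms agree to within a factor $1+O(\eta)$. By the Sudakov–Fernique inequality, the expected value of (3), with $B_Q$ in place of $B_M$ and $u\in C_c^\infty(Q)$, lies between the values of two flat problems, up to $O(\eta K|Q|)+O_{\eta,Q}(1)$. In these, $\tau,\beta,\Lambda$ are changed by $O(\eta)$.

The substitution $v(x)\mapsto\pm h^{-d/2}v(x/h)$ turns each flat problem into the local problem on $Q/h$. By continuity of $\varphi$, the value on $Q$ is
$$K|Q|\big(\varphi_{\tau,\beta}(|r|)+o_\eta(1)\big)+o(K), \tag{5}$$
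where $o_\eta(1)\to0$ as $\eta\to0$, uniformly in $Q$.

**Lower bound.** Choose finitely many disjoint small cubes $Q_j$ of total volume at least $1-\eta$. For $v_j\in C_c^\infty(Q_j)$, the triangle inequality gives $B_M(\sum v_j)\le\sum B_{Q_j}(v_j)$. The other terms of (3) are additive. Summing (5) and letting $\eta\to0$ gives $\liminf\mathbb E\Phi/K\ge\mathcal V$.

**Upper bound.** Cover $M$ by finitely many small cubes $Q_j$ of total volume at most $1+\eta$. Take a smooth subordinate partition of unity $\chi_j$, and put $v_j=\chi_ju$. Then $W_M(u)=\sum W_M(v_j)$ and $\|u\|^2\ge\sum\|v_j\|^2$. The triangle inequality gives
$$B_{Q_j}(v_j)\le\|\chi_j(t\rho+\mathcal Du)\|_1-\|\chi_jt\rho\|_1+\|[\mathcal D,\chi_j]u\|_1 .$$
The commutators have order $s-1$. Summing and applying (4), we get
$$\sum_jB_{Q_j}(v_j)\le(1+\eta)B_M(u)+2\eta t\|\rho\|_1+C_\eta\|u\|.$$
Absorb the errors as before, sum (5), and let $\eta\to0$. This gives $\limsup\mathbb E\Phi/K\le\mathcal V$. $\square$

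### B.2 FROM WHITE NOISE TO A FINITE SAMPLE

We use the following theorem (Siegel, 2023, Theorem 1, sharpening Matoušek, 1996). For every probability measure on $S^d$, there is one with at most $n$ atoms whose cosine transform is uniformly within $C_dn^{-(d+3)/(2d)}$ of the original. Discretizing the atoms, their weights and the linear part gives, for $0<\eta\le1$,
$$\log N\big(\{F_\mu:\|\mu\|_1\le1\},\|\cdot\|_\infty,\eta\big)\lesssim\eta^{-p}\log(2/\eta),\qquad p=d/s<2 . \tag{6}$$

**Lemma B.2.** *There is $z_0=(\log m)^{C}$ such that the following hold with high probability over the inputs, expectations being conditional on the inputs.*

*(a) The maximizers for $\Phi_m(\tau,\beta)$ have $z:=1+\|\mu\|_1+h^{-2s}\|F_\mu-f\|_m^2\le z_0$ with high probability, and $\mathbb Ez^2\lesssim z_0^2$.*

*(b) Every $g=F_\nu$ with $\|\nu\|_1\le4z_0$ satisfies $\big|\|g\|_m^2-\|g\|^2\big|\lesssim h^{1/4}(\|g\|^2+h^{2s})$.*

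*(c) $\mathbb E\Phi_m(\tau,\beta)=\mathbb E\Phi(\tau,\beta)+o(K)$.*

*Proof.* (a) Define $z(\mu)$ using $L^2(\pi)$, for either choice of $\pi$. The deterministic part of the objective is at most $K(C-cz)$. On $\{z\le2Z\}$, the Gaussian part has variance $O(KZ)$. By (6) and Dudley's entropy integral, its expected supremum is
$$\lesssim KZ^{1/2+p/4}\sqrt{\log(mZ)} .$$
The exponent of $Z$ is less than one. So for $Z\ge z_0=(\log m)^C$, Gaussian concentration shows that the objective is negative on $\{Z\le z\le2Z\}$, except with probability $e^{-cKZ}$. The expected positive part of its supremum there is also $O(e^{-cKZ})$. Summing over dyadic $Z$ proves (a). It also shows that restricting to any set containing $\{z\le z_0\}$ changes $\mathbb E\Phi_\pi$ by $o(1)$.

(b) By scaling $g$ down, it suffices to treat $\|g\|\le h^s$. Take a sup-norm net of these functions with mesh $h^{s+1/4}$. By (6), its log-cardinality is $O(Kh^{-1/2})$. Each such $g$ is $4z_0$-Lipschitz, so $\|g\|_\infty^{d+2}\lesssim z_0^d\|g\|^2$, and hence $\|g\|_\infty\le h$ for large $m$. Bernstein's inequality gives
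$$\mathbb P\Big(\big|\|g\|_m^2-\|g\|^2\big|>h^{2s+1/4}\Big)\le2\exp(-cKh^{-3/2}).$$
A union bound and approximation by the net finish the proof.

(c) By (a) and (b), both problems may be restricted to the measures with $z\le2z_0$, where $z$ is computed for uniform $\pi$. Take a net of these that approximates $F_\mu$ uniformly within $h^{s+1/20}$ and $\|\mu\|_1$ within $h$. Its log-cardinality is $O(Kh^{-1/10})$. Passing to the net changes the deterministic terms by $o(K)$. By Dudley's integral, it changes the Gaussian terms by $o(K)$ in expected supremum.

On the net, (b) shows that the means of the two objectives, and the variances of their increments, differ by $O(Kh^{1/4}z_0)$. If two Gaussian vectors in $\mathbb R^N$ have equal means and their increment variances differ by at most $\gamma$, their expected maxima differ by at most $\sqrt{\gamma\log N}$ (Chatterjee, 2005). Here this bound is $o(K)$. $\square$

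*Proof of Proposition 4.3.* The Gaussian Poincaré inequality and Lemma B.2(a) bound the conditional variance of $\Phi_m(\tau,\beta)$ by $O(Kz_0)$. With Lemmas B.1 and B.2(c), this gives $\Phi_m(\tau,\beta)/K\to\mathcal V(\tau,\beta)$ in probability. By Lemma A.1(a),
$$\mathcal V(\tau,\beta)=\int\zeta\,\varphi\big(|\rho(w)|/\zeta,\Lambda\big)\,dw,\qquad\zeta=\tau^{2(d+3)/3}/\beta .$$
So $\mathcal V$ is differentiable at $(1,1)$, with gradient $\big(\tfrac{2(d+3)}3\mathcal I,-\mathcal I\big)$.

The function $\Phi_m$ is convex in $(\tau,\beta)$, and $(\varepsilon\cdot U,-\frac12|U|^2)$ is a subgradient at $(1,1)$. Trapping each coordinate between difference quotients gives
$$\varepsilon\cdot U/K\to\tfrac{2(d+3)}3\mathcal I,\qquad|U|^2/K\to2\mathcal I .$$
Since $|U|^2=t^2\|F_\theta-f\|_m^2$, Lemma B.2(a) and (b) give the limit for the test error.

Finally, condition on the inputs. Stein's formula gives $\mathbb E\operatorname{tr}P=\mathbb E\,\varepsilon\cdot U\le\mathbb E\Phi_m(2,1)=O(K)$. The second-order Stein formula for Lipschitz maps (Bellec & Zhang, 2021) states that
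$$\mathbb E(\varepsilon\cdot U-\operatorname{tr}P)^2=\mathbb E|U|^2+\mathbb E\operatorname{tr}P^2 .$$
As $P^2\preceq P$, the right side is $O(Kz_0)=o(K^2)$. $\square$

## C DEGREES OF FREEDOM AND THE RANK OF THE NTK

### C.1 THE JACOBIAN OF THE FIT

**Lemma C.1.** *For fixed inputs and almost every $y$, every minimizer $\theta$ satisfies $\operatorname{Proj}_{V(\theta)}\preceq P$ and $\operatorname{range}P\subset T(\theta)$.*

*Proof.* The optimality conditions for a measure involve only the residual, the support and the signs. Slightly changing the weights of its atoms, and changing $y$ by the resulting vector of $V(\theta)$, preserves all three. Hence $P$ is the identity on $V(\theta)$. Since $P$ is symmetric and positive semidefinite, the first claim follows.

The set of $y$ at which $P$ exists and the second claim fails for some minimizer is semialgebraic. If it had positive measure, it would contain an open set. By semialgebraic choice and cell decomposition, on a smaller open set there would be a $C^1$ choice $\theta(y)$ of offending minimizers with all signs of $w_j\cdot x_i$ constant. Differentiating the outputs of $\theta(y)$ gives $\operatorname{range}P\subset T(\theta(y))$, a contradiction. The value of $\mathrm{ReLU}'(0)$ plays no role here, because a vanishing preactivation vanishes identically on that open set. $\square$

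Fix the scales
$$L=h^{-1/(1100d)},\quad k_0=\frac1{hL},\quad k=\frac{L^{50}}h,\quad k_1=\frac{L^{110}}h,\quad\delta=\frac h{L^{70}},\quad\delta_0=\frac{h^d}{L^{100d}} .$$
Let $\mathcal P_k$ be the span of the linear functions and the even spherical harmonics of degree at most $k$. Then $\dim\mathcal P_{k_1}\lesssim Kh^{-1/10}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the evaluations of $\mathcal P_k$ on the sample, and let $\Pi^\perp=I-\Pi$.

**Lemma C.2.** *With high probability:*

*(a) For all $w\in S^d$ and $r\ge1/m$, at most $Cmr\log m$ inputs satisfy $|w\cdot x_i|\le r$.*

*(b) $|\langle p,q\rangle_m-\langle p,q\rangle|\le h\|p\|\|q\|$ for all $p,q\in\mathcal P_{k_1}$. In particular $\Pi_{ii}\lesssim k^d/m$.*

*(c) $\operatorname{tr}(P\Pi^\perp)\le KL^{-74}$.*

*Proof.* Part (a) is Chernoff's bound over a net. Part (b) is the matrix Bernstein inequality, since the squares of an orthonormal basis of $\mathcal P_{k_1}$ sum to its dimension at every point.

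For (c), truncate the Chebyshev series of $|x|$ on $[-1,1]$ at degree $k$. The coefficients are $O(j^{-2})$. So $(w\cdot x)_+$ differs from an element of $\mathcal P_k$ by $O(1/k)$ uniformly and by $O(k^{-3/2})$ in $L^2(S^d)$. Bernstein's inequality over a polynomially fine net of $w$ gives $\|\Pi^\perp(w\cdot x)_+\|_m\lesssim k^{-3/2}$ for all $w$, with high probability.

Condition on such inputs, and let $\mu$ be optimal. Stein's formula, Lemma B.2(a) and the Gaussian maximal inequality give
$$\mathbb E\operatorname{tr}(P\Pi^\perp)=\mathbb E\,(\Pi^\perp\varepsilon)\cdot U\le\frac1\sigma\,\mathbb E\Big[\|\mu\|_1\sup_w\Big|\sum_i(\Pi^\perp\varepsilon)_i(w\cdot x_i)_+\Big|\Big]\lesssim tk^{-3/2}z_0\sqrt{\log m}.$$
Here $tk^{-3/2}=KL^{-75}$. The trace is nonnegative, so Markov's inequality applies. $\square$

### C.2 TANGENT SPACES OF SEPARATED NEURONS

Distances between directions are measured in $M$. By Proposition 4.3 we may fix $C_0$ so that $\operatorname{tr}P\le C_0K$ with high probability.

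**Definition C.3.** *A* configuration *consists of $N\le C_0K$ sites and a space $\mathcal T$ of functions on $S^d$, of one of two types.*

*(J) The sites are points $w_c\in S^d$ at mutual distance greater than $\delta_0$. The space $\mathcal T$ is spanned by the functions $\operatorname{sgn}(w_c\cdot x)\,v\cdot x$ with $v\in\mathbb R^{d+1}$.*

*(P) The sites are points $w_c$ at mutual distance greater than $10\delta_0$, each with a partner $w_c'$ at distance in $(0,\delta_0]$. The space $\mathcal T$ is spanned by the functions $|w_c\cdot x|$ and $|w_c'\cdot x|$.*

Each $g\in\mathcal T$ is obtained by applying a functional $\nu$ to $w\mapsto\frac12|w\cdot x|$. In type (J), $\nu$ is a combination of values and first derivatives at the $w_c$. In type (P), it is a combination of values at the $w_c$ and $w_c'$. We call these the *site functionals*. For even $u\in L^2$,
$$\langle g,u\rangle=\nu(\mathcal Au). \tag{7}$$
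Since $\mathcal A$ maps onto $H^s(M)$, the dimension of $\mathcal T$ in $L^2$ is $(d+1)N$ in type (J) and $2N$ in type (P).

**Lemma C.4.** *For every $g\in\mathcal T$ and $x\in S^d$, we have $g(x)^2\lesssim(N/\delta_0)\|g\|^2$.*

*Proof.* By (7), it suffices to find $\xi$ with $\|\xi\|_{H^s}\lesssim\sqrt{N/\delta_0}$ on which all site functionals take the same values as on $u(w)=\frac12|w\cdot x|$.

Suppose a function is supported within distance $O(r)$ of the sites and has $j$-th derivatives $O(r^{1-j})$ for $0\le j\le d+3$. By interpolation, its $H^s$ norm is
$$\lesssim r^{1-s}\sqrt{Nr^d}=\sqrt{N/r}. \tag{8}$$

Use a smooth dyadic partition in the variable $|w\cdot x|$ to write $u=u_*+\sum_ru_r$, where $r=\delta_0,2\delta_0,4\delta_0,\dots$ and $r\le1$. Each $u_r$ is smooth, with $j$-th derivatives $O(r^{1-j})$. The remainder $u_*$ is $O(\delta_0)$ and has bounded Lipschitz constant.

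Multiply $u_r$ by a cutoff at scale $r$ that equals one within distance $2r$ of the sites. Near each site, replace $u_*$ by a function that is affine in normal coordinates, has bounded slope, and gives the same values to the functionals of that site. Cut these affine functions off at scale $\delta_0$, with disjoint supports. This is also possible when $w_c\cdot x=0$, since the prescribed slope is bounded.

The sum of the modified pieces is the required $\xi$, because the bounds (8) form a geometric series. $\square$

**Lemma C.5.** *With high probability, every configuration has a subspace $\mathcal T_1\subset\mathcal T$ of codimension at most $K/L$ such that*
$$|\langle g,u\rangle_m-\langle g,u\rangle|\le h^{1/2}\|g\|\|u\|\qquad\text{for all }g\in\mathcal T_1,\ u\in\mathcal T\cup\mathcal P_{k_1}.$$

*Proof.* First fix a configuration. Let $v(x)\in\mathbb R^q$ list an orthonormal basis of $\mathcal T$ followed by one of $\mathcal P_{k_1}$. Then $\mathbb E|v(x)|^2=q\lesssim Kh^{-1/10}$. By Lemma C.4, $|v(x)|^2\le A$ for some $A\lesssim K^2h^{-1/10}$, so $A/m\lesssim h^{2.9}$.

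Let $Y$ be the nuclear norm of the error matrix $\frac1m\sum_iv(x_i)v(x_i)^\top-\mathbb E\,vv^\top$. Comparing with the Frobenius norm gives
$$\mathbb EY\le\sqrt q\,\sqrt{qA/m}\lesssim Kh^{1.35}.$$
The $i$-th Doob martingale increment of $Y$ is at most $(|v(x_i)|^2+q)/m$ in absolute value. The increments are therefore $O(h^{2.9})$, and their conditional variances sum to $O(qA/m)=O(Kh^{2.8})$. Bernstein's inequality for martingales (Freedman, 1975) gives
$$\mathbb P(Y>Kh)\le\exp(-cKh^{-0.8}). \tag{9}$$

To make this uniform, we use the following bases, all bounded by one. In type (J), take the coordinates of $\operatorname{sgn}(w_c\cdot x)\,x$. In type (P), write $w_c'=w_c+ae$ with $|e|=1$, choosing the sign of $w_c'$ so that $0<a\lesssim\delta_0$. Then take $|w_c\cdot x|$ and $(|w_c'\cdot x|-|w_c\cdot x|)/a$. Testing (7) against bumps at scale $\delta_0$ shows that the inverse Gram matrices of these bases have norm $m^{O(1)}$.

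Changing the parameters $w_c,a,e$ by at most $\alpha^2$ changes each basis function by $O(\alpha)$ wherever $|w_c\cdot x|\ge\alpha$, and hence by $O(\sqrt\alpha)$ in $L^2$. Take $\alpha=m^{-C}$ with $C$ large, and an $\alpha^2$-net of the configurations. It has $\exp(O(K\log m))$ elements, so by (9) we have $Y\le Kh$ on the whole net, with high probability.

For an arbitrary configuration, use the orthonormalizing matrix of the nearest net point. The resulting basis is orthonormal up to $O(m^{-2})$. By Lemma C.2(a), all but $O(K\log m)$ of the vectors $v(x_i)$ change by $O(m^{-2})$. By Lemma C.4, each remaining vector changes $Y$ by $O(A/m)$. Thus $Y\le2Kh$ for every configuration.

It follows that at most $4Kh^{1/2}\le K/L$ eigenvalues of the error matrix exceed $h^{1/2}/2$ in modulus. Let $\mathcal T_1$ consist of the $g\in\mathcal T$ whose coefficient vectors, padded with zeros, are orthogonal to the corresponding eigenvectors. $\square$

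The next lemma says that only about one direction per site can be very close to low frequency.

**Lemma C.6.** *On the events of Lemmas C.2 and C.5, every configuration has a subspace $\mathcal T_0\subset\mathcal T_1$ with*
$$\dim\mathcal T_0\ge\dim\mathcal T-N-O(K/L),\qquad\|\Pi^\perp g\|_m^2\ge L^{-73}\|g\|_m^2\quad\text{for }g\in\mathcal T_0 .$$

*Proof.* For $p$ in the span of the even harmonics with degrees in $(k_0,k]$, define the quadratic form
$$\mathcal E(p)=\sum_{c=1}^N\sum_{j=1}^{d+3}\delta^{2j-2-d}\int_{B(w_c,2\delta)}|\nabla^j\mathcal Ap|^2 .$$
By rotation invariance and (1), the sum of $|\nabla^j\mathcal Ap(w)|^2$ over an orthonormal basis is independent of $w$ and is $\lesssim\sum_{k_0<\ell\le k}\ell^{2j-4}$. Since $\delta k\le1$, this gives $\operatorname{tr}\mathcal E\lesssim N(k_0^{-1}+\delta)\lesssim KhL$.

Discard the $\lceil K/L\rceil$ top eigendirections of $\mathcal E$, and impose the $N$ conditions $\mathcal Ap(w_c)=0$. As $k_0^d\le K/L$, this leaves a subspace $\mathcal Z\subset\mathcal P_k$ of codimension at most $N+O(K/L)$, on which $\mathcal E(p)\lesssim hL^2\|p\|^2$.

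Let $\chi$ equal one within distance $\delta$ of the sites and vanish beyond distance $2\delta$, with $j$-th derivatives $O(\delta^{-j})$. Let $p\in\mathcal Z$. On each ball, $|\mathcal Ap|\le2\delta\sup|\nabla\mathcal Ap|$, and Sobolev's inequality bounds $\sup|\nabla\mathcal Ap|^2$ by that ball's contribution to $\mathcal E(p)$, up to a constant. Therefore
$$\|\chi\mathcal Ap\|_{H^j}^2\lesssim\delta^{d+2-2j}\,hL^2\|p\|^2$$
for $j=0$ and $j=d+3$, and by interpolation for all real $j$ in between.

Put $u=\mathcal A^{-1}(\chi\mathcal Ap)$. Split it as $u_{\rm lo}+u_{\rm mid}+u_{\rm hi}$ according to degrees in $[0,k]$, $(k,k_1]$ and $(k_1,\infty)$. Taking $j=0$, $s$ and $s+1$ respectively gives
$$\|u_{\rm lo}\|^2\lesssim L^{12-20d}\|p\|^2,\qquad\|u_{\rm mid}\|^2\lesssim L^{72}\|p\|^2,\qquad\|u_{\rm hi}\|^2\lesssim L^{-8}\|p\|^2 .$$
The cutoff equals one near all sites and partners. By (7), $\langle g,p\rangle=\langle g,u\rangle$ for every $g\in\mathcal T$.

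Let $\mathcal T_0$ consist of the $g\in\mathcal T_1$ for which $\Pi g$ is the evaluation of some $p\in\mathcal Z$. It has the stated dimension. For such $g$ and $p$, we have $\|p\|\asymp\|p\|_m\le\|g\|_m\asymp\|g\|$. Lemmas C.2(b) and C.5, together with $h^{1/2}L^{36}\to0$, give
$$\|p\|_m^2=\langle g,p\rangle_m=\langle g,u_{\rm mid}\rangle_m+o(\|g\|\|p\|)=\langle\Pi^\perp g,u_{\rm mid}\rangle_m+o(\|g\|\|p\|).$$
The last step uses $\langle p,u_{\rm mid}\rangle=0$. Thus $\|\Pi g\|_m\le CL^{36}\|\Pi^\perp g\|_m+o(\|g\|_m)$. It follows that $\|g\|_m\lesssim L^{36}\|\Pi^\perp g\|_m$, which proves the claim for large $m$. $\square$

### C.3 PROOF OF PROPOSITION 4.4

Work on the events above, and let $\theta$ be any reduced minimizer, with $n=n(\theta)$. Lemma C.1 gives
$$n\le\operatorname{tr}P\le C_0K .$$
With Lemma C.2(c), it also shows that every subspace $V'\subset V(\theta)$ satisfies
$$\operatorname{tr}\big(\operatorname{Proj}_{V'}\Pi^\perp\big)\le KL^{-74}. \tag{10}$$
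By Lemma C.5, evaluation on the sample is injective on each $\mathcal T_1$.

Since $(w\cdot x)_+-(-w\cdot x)_+$ is linear, a reduced minimizer has at most $d+1$ antipodal pairs of directions. Set these aside. Call a remaining direction *crowded* if another remaining direction lies within distance $\delta_0$ of it.

**Step 1: there are few crowded clusters.** Choose a maximal set of crowded directions at mutual distance greater than $10\delta_0$, and a partner for each. This is a configuration of type (P), with $N$ sites say.

Imposing $d+1$ linear conditions cancels the linear parts of the ReLUs. This gives a subspace of $\mathcal T_0$, of dimension at least $2N-N-O(K/L)$, whose evaluations lie in $V(\theta)$. By Lemma C.6 and (10), its dimension is at most $K/L$. Hence $N=O(K/L)$.

**Step 2: there are few crowded directions.** Every crowded direction lies within $10\delta_0$ of some site $w_c$. Let $S$ be the set of indices $i$ with $|w_c\cdot x_i|\le C\delta_0$ for some $c$. Outside $S$, the neurons near $w_c$ all lie in the $2(d+1)$-dimensional space spanned by the coordinates of $x$ and of $\operatorname{sgn}(w_c\cdot x)\,x$.

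Suppose there are $n'$ crowded directions. Their feature vectors are linearly independent, so $V(\theta)$ has a subspace $V'$ supported on $S$ with $\dim V'\ge n'-2(d+1)N$. On the other hand, Lemma C.2 and (10) give
$$\dim V'\le\sum_{i\in S}\Pi_{ii}+KL^{-74}\lesssim k^dN\delta_0\log m+KL^{-74}\lesssim K/L .$$
Hence $n'=O(K/L)$.

**Step 3: the rank.** The uncrowded directions form a configuration of type (J) with $n-O(K/L)$ sites. Let $T^+$ be the sum of $T(\theta)$ and the evaluations of the linear functions. It contains the evaluations of $\mathcal T$. By injectivity on $\mathcal T_1$,
$$\operatorname{rk}(\theta)\ge\dim T^+-(d+1)\ge(d+1)n-O(K/L).$$
Together with (2), this proves the second assertion.

**Step 4: the degrees of freedom.** We have $\dim T^+\le(d+1)(n+1)$. For the configuration of Step 3, the evaluations of $\mathcal T_0$ form a subspace of $T^+$ of dimension at least $dn-O(K/L)$. By Lemma C.6 and the min-max principle, the compression of $\Pi^\perp$ to $T^+$ has at most $n+O(K/L)$ eigenvalues below $L^{-73}$.

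The matrix $P$ has range in $T^+$ and satisfies $0\preceq P\preceq I$. Computing its trace in an eigenbasis of this compression gives
$$\operatorname{tr}P\le n+O(K/L)+L^{73}\operatorname{tr}(P\Pi^\perp)\le n+O(K/L).$$
Since $n\le\operatorname{tr}P$ and $L=K^{1/(1100d^2)}$, the first assertion follows. $\square$
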